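# Monitoring and Private Prices in Learning Correlated Equilibria of Constrained Stochastic Games

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask what a correlation device, or referee, must observe and announce for equilibrium to be learnable in polynomial time in discounted general-sum stochastic games with $K$ agents and one cost constraint per agent. Under a strong Slater condition and sampling access to every state, we give an uncoupled procedure that is polynomial in all parameters. Its referee observes actions and opens play with a private price for each agent. Given its price, each agent meets its constraint exactly, and no deviation that is feasible given that price gains more than $\varepsilon$. After the opening draw, play is stationary until someone disobeys, and the punishments are $\varepsilon$-credible for the Lagrangian payoffs. Neither feature of the referee can be dropped. If it ignores actions, then finding play that is sequentially rational to accuracy $K^{-5}$ takes $2^{\Omega(K^{1/4})}$ queries, even with two states, no constraints and unlimited memory. If feasibility is not conditioned on the opening message, the problem is PPAD-hard at constant accuracy for every discount factor.

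## I. INTRODUCTION

### A. Research Background

Regret matching lets agents who know only their own payoffs reach an approximate correlated equilibrium (CE) of a normal-form game in polynomial time [2]. Hakami and Dehghan [1] sought a counterpart for stochastic games with cost constraints. Building on correlated $Q$-learning [3], they proposed the algorithm CNR$Q$, which runs regret matching, $Q$-learning and a multiplier update on three timescales. Its target is a stationary correlated policy that is feasible and that no agent wishes to disobey. Their analysis gives no rate.

Later work identified two obstacles. The first is stationarity. Approximate stationary CE are PPAD-hard to compute [5], [6], even with a single controller [7]. Non-stationary equilibria can be learned in polynomial time [5], [8], but these results work with a finite horizon, so the incentives need not hold late in an infinite play. Value-set methods [9], [10], [11] give equilibria that hold after every history. Their cost is in general exponential in $K$, and Gan and Majumdar [11] ask whether this can be avoided.

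The second obstacle is the constraints. Constrained CE are PPAD-complete already in one-shot games [12]. A primal-dual method for Markov games is known for a surrogate equilibrium notion [13].

These results leave open which properties of the referee cause the difficulty. In particular, they do not say whether a referee that ignores actions, like the one in [1], could be rescued by memory or by correlation across time.

### B. Contributions and Outline

We give the referee two abilities and show that both are needed.

- **Polynomial-time learning under constraints (Theorem I).** Let the referee observe actions, and let each agent's constraint be evaluated conditionally on one private opening message. Under a strong Slater condition and sampling access to all states, uncoupled agents then learn an $\varepsilon$-equilibrium from bandit feedback in polynomial time. The constraints hold exactly. Given the opening draw, obedient play is stationary, and obedience is $\varepsilon$-optimal for the Lagrangian payoffs after every history.

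- **Monitoring is necessary (Theorem II).** Suppose that recommendations do not depend on the actions played, and that obedience must be $K^{-5}$-optimal after every history that can occur. Then $2^{\Omega(K^{1/4})}$ payoff queries are needed, already in unconstrained irreducible two-state games with discount factor $1/2$. The referee may have unlimited hidden memory. The bound therefore covers stationary, periodic, time-dependent and sunspot policies at once.

- **Conditioning is necessary (Theorem III).** With unconditional constraints, the problem is PPAD-hard at constant accuracy for arbitrary referees and every discount factor, even with one state. This carries the one-shot hardness of [12] over to repeated play.

The equilibrium in Theorem I is thus not the memoryless one of [1]. Theorem II shows that no algorithm, CNR$Q$ included, learns that one at a rate polynomial in all parameters. The closest lower bounds we know restrict the support size of the equilibrium [14], [15], whereas Theorem II places no restriction on its representation.

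Section II sets up the model. Section III presents the algorithm and Section IV analyzes it. Section V proves the lower bounds, and Section VI concludes.

## II. THE CONSTRAINED GAME AND ITS REFEREE

The game has the following elements.

- **Agents and actions.** There are $K$ agents. Agent $k$ has an action set $A_k$ of size at most $A$. Joint actions are written $\boldsymbol a=(a_k,\boldsymbol a_{-k})$.

- **States.** There are $S$ states, a fixed initial state $s^0$, and unknown transition probabilities $\mathcal P(s'|s,\boldsymbol a)$.

- **Utilities and costs.** In each stage, agent $k$ receives a utility and a cost in $[0,1]$, with means $u_k(s,\boldsymbol a)$ and $c_k(s,\boldsymbol a)$. The joint law of these quantities and the next state depends only on $(s,\boldsymbol a)$. The agent's budget is $D_k\in[0,1]$, and the discount factor is $\rho\in[0,1)$.

- **Referee.** The referee may make a hidden opening draw and send each agent a private opening message. In each stage it draws a joint recommendation, with a law that may depend on everything so far, and tells each agent its own component. It is *blind* if its draws depend only on the states and on its own earlier draws, and not on the actions played.

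The learning result uses two assumptions.

**(A1)** Either a simulator can start a stage in any state, in which case we put $\Theta=1$, or learning takes place on one trajectory. In the latter case, after any history and whatever the agents do, a stage is played in any given state within $\Theta$ stages in expectation.

**(A2)** For a known $\gamma>0$, each agent $k$ has a strategy whose expected discounted cost from $s^0$, normalized as in (1), is at most $D_k-\gamma$ whatever the others do.

Assumption (A2) is a form of the strong Slater condition of [4].

### A. The Agent's Problem

Suppose that the other agents obey and agent $k$ uses a strategy $\sigma$. It may be randomized, and it may depend on the agent's opening message, its current recommendation and all past play. Put

$$U_k(\sigma)=(1-\rho)\,\mathbb E\sum_{n\ge0}\rho^nu_k(s^n,\boldsymbol a^n),\qquad C_k(\sigma)=(1-\rho)\,\mathbb E\sum_{n\ge0}\rho^nc_k(s^n,\boldsymbol a^n).\tag{1}$$

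We write $\mathrm{ob}$ for the obedient strategy, and $U_k(\sigma|\mu)$, $C_k(\sigma|\mu)$ for the values conditional on the opening message $\mu$.

A *history* $h$ lists the past states, joint recommendations and joint actions, together with the current state. We write $U_k(\sigma|h)$ and $C_k(\sigma|h)$ for the values from $h$ onward, with discounting restarted.

### B. System-Wide Objective

**Definition 1.** *A referee is a conditional $\varepsilon$-equilibrium if, for every agent $k$ and every opening message $\mu$ of positive probability,*

$$C_k(\mathrm{ob}|\mu)\le D_k,\qquad\text{and}\qquad C_k(\sigma|\mu)\le D_k\ \Longrightarrow\ U_k(\sigma|\mu)\le U_k(\mathrm{ob}|\mu)+\varepsilon .$$

*It is an unconditional $\varepsilon$-equilibrium if, for every $k$, we have $C_k(\mathrm{ob})\le D_k+\varepsilon$, and $C_k(\sigma)\le D_k$ implies $U_k(\sigma)\le U_k(\mathrm{ob})+\varepsilon$.*

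A conditional equilibrium also meets the budgets on average. What it gives up is protection against deviations that overspend after one message and save after another. The agent's problem in [1] is likewise conditioned on the referee's first advice. There the advice is an action, while here it will be a price.

**Definition 2.** *A referee is $\varepsilon$-perfect at prices $\lambda\in\mathbb R_+^K$ if, for all $k$, $\sigma$ and $h$,*

$$U_k(\sigma|h)-\lambda_kC_k(\sigma|h)\le U_k(\mathrm{ob}|h)-\lambda_kC_k(\mathrm{ob}|h)+\varepsilon .\tag{2}$$

*It is $\varepsilon$-perfect on path if (2) holds at the histories that have positive probability under obedience. In unconstrained games we take $\lambda=0$.*

Under (2), no agent can ever gain more than $\varepsilon$ without raising its expected future cost.

### C. Illustrative Example

In the uplink example of [1], each femto user transmits at high or low power under an average power budget. Always transmitting at low power verifies (A2). The referee privately quotes each user a price for power and then schedules transmissions by a fixed state-dependent lottery.

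In the downlink example of [1], a single station need not be able to protect the shared buffer, so (A2) may fail. Lemma VI below still gives an equilibrium with penalized constraints.

## III. LEARNING THE EQUILIBRIUM

### A. Existing Ideas

We keep the three layers of CNR$Q$. The fast layer is regret matching with estimated payoffs [2], [16]. The other two layers are changed.

The analysis of the value layer in [1] uses the contraction property of the Bellman operator for a fixed policy. The policy varies with the values, however, and such iterations can cycle [17]. We do not use that analysis. Instead we combine two ideas. The first, due to Solan and Vieille [18], is that a stage CE computed with pessimistic continuation values can be enforced by threats. The second, due to Abreu [19], is to answer each deviation by starting a punishment for the deviator. Our punishments are assembled from earlier blocks of the learning process.

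In the slow layer we replace gradient descent by the deterministic calibration of Kakade and Foster [20], applied to each agent's own multiplier. Calibration was linked to CE in [21], and was used for constrained online learning in [22].

### B. Proposed Algorithm

Fix an accuracy $\varepsilon\in(0,1)$ and a failure probability $p\in(0,1)$. The parameters below have not been optimized:

$$\Lambda=1+\frac2\gamma,\quad \zeta=\frac{\varepsilon}{1+\Lambda},\quad D_k'=D_k-\zeta,\quad L=\Big\lceil\frac{8\Lambda}{\zeta}\Big\rceil,\quad w_0=\frac{\zeta}{8(1+\Lambda)(L+1)^2},\quad I=\Big\lceil\Big(\frac{8\Lambda}{\zeta w_0}\Big)^2\Big\rceil,$$

$$\varepsilon_0=\frac{\zeta}{8(1+\Lambda)},\quad \delta=\frac{(1-\rho)\varepsilon_0}{4},\quad \eta=\frac{(1-\rho)\delta}{2},\quad T=\Big\lceil\frac{KS}{\delta}\Big\rceil+1,$$

$$\iota=\ln\frac{6KSA^2\,IT\,(KS/\eta+1)}{p},\qquad M=\Big\lceil\frac{1024A^4(S+\iota)}{\eta^4}\Big\rceil .$$

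Note that $\zeta\le\gamma/2$, so (A2) gives $D'_k\in[0,1]$.

For prices $\lambda\in[0,\Lambda]^K$, define the normalized Lagrangian payoff

$$r_k=\frac{u_k+\lambda_k(1-c_k)}{1+\Lambda}\in[0,1].$$

For a value table $x\in[0,1]^{K\times S}$ and a stationary joint policy $\pi$, put

$$Q^x_k(s,\boldsymbol a)=(1-\rho)r_k(s,\boldsymbol a)+\rho\sum_{s'}\mathcal P(s'|s,\boldsymbol a)x_k(s'),\qquad (\mathcal B^\pi x)_k(s)=\mathbb E_{\boldsymbol a\sim\pi_s}Q_k^x(s,\boldsymbol a).$$

Let $V^\pi$ be the fixed point of $\mathcal B^\pi$. Inequalities and minima between tables are entrywise. Agent $k$ holds only the row $x_k$.

#### 1) Blocks

A *block* at $x$ lasts until every state has been played $M$ times. Further visits to a completed state are played arbitrarily and ignored.

For each state, agent $k$ keeps a matrix $R$, initially zero. At each visit it computes a distribution $\xi$ on $A_k$ satisfying

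$$\sum_a\xi(a)R^+(a,b)=\xi(b)\sum_aR^+(b,a)\quad\text{for all }b.\tag{3}$$

This is an invariant distribution for the rates $R^+$. Independently of the others, the agent draws its action from $\tilde\xi=(1-\vartheta)\xi+\vartheta\cdot\mathrm{uniform}$, where $\vartheta=\eta/4$. From its realized Lagrangian payoff $r$ and the next state $s'$, it forms

$$g(b)=\frac{\mathbb I\{a_k=b\}}{\tilde\xi(b)}\big((1-\rho)r+\rho x_k(s')\big),\qquad \Delta(a,b)=\xi(a)\big(g(b)-g(a)\big),$$

and adds $\Delta$ to $R$.

The *policy of the block* is the empirical distribution $\pi_s$ of the $M$ joint actions at each state $s$. The referee records it. Agent $k$ records its average payoffs $\hat r_k(s)$, its average costs $\hat c_k(s)$, and the empirical transition matrix $\hat P$. Put $\hat{\mathcal B}x=(1-\rho)\hat r+\rho\hat Px$, and let $\hat V$ be the fixed point of $\hat{\mathcal B}$.

#### 2) Epochs

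For fixed prices, the agents run $T$ *epochs*, starting from $x^{1,0}\equiv1$.

In epoch $t$, block $n=0,1,\dots$ is run at $x^{t,n}$ and has policy $\pi^{t,n}$. After the block, agent $k$ publicly *flags* each pair $(k,s)$ with

$$(\hat{\mathcal B}x^{t,n})_k(s)<x^{t,n}_k(s)-\eta .$$

The table $x^{t,n+1}$ equals $\hat{\mathcal B}x^{t,n}$ at the flagged entries and $x^{t,n}$ elsewhere.

The epoch ends at the first block $N_t$ without a flag. Each earlier block lowers the sum of the entries by more than $\eta$, so $N_t\le KS/\eta$. Put $y^t=x^{t,N_t}$ and $\pi^t=\pi^{t,N_t}$. The next epoch starts from $x^{t+1,0}=\hat V$, computed from block $N_t$.

#### 3) The Automaton

Put $\theta^t=\min_{t<t'\le T}y^{t'}$. Choose $\tau\in\{1,\dots,T-1\}$ such that

$$\theta:=\theta^\tau\le y^\tau+\delta .\tag{4}$$

Lemma II shows that $\tau$ exists. To find it, each agent reports one bit per epoch. Each agent $j$ also reports, for each state $s$, an epoch $t(j,s)>\tau$ with $y_j^{t(j,s)}(s)=\theta_j(s)$.

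The automaton has memory states $(t,n,k)$, where $\tau<t\le T$, $0\le n\le N_t$ and $1\le k\le K$. It starts at $(T,0,1)$. In memory $(t,n,k)$ and state $s$, it acts as follows.

- If $(k,s)$ was flagged in some block $m<n$ of epoch $t$, it takes the last such $m$ and recommends according to $\pi_s^{t,m}$. If all obey, it moves to $(t,m,k)$.

- Otherwise it recommends according to $\pi_s^{t-1}$. If all obey, it moves to $(t,0,k)$.

- If someone disobeys, let $j$ be the disobedient agent of smallest index and let $s'$ be the next state. The automaton moves to $(t',N_{t'},j)$, where $t'=t(j,s')$.

Under obedience it stays at $(T,0,1)$ and plays the stationary policy $\pi^{T-1}$ forever.

#### 4) Prices

Let $\mathcal L=\{0,\Lambda/L,\dots,\Lambda\}$. For $\ell\in\mathcal L$, let $\omega_\ell(\lambda)=(1-L|\lambda-\ell|/\Lambda)^+$. These weights sum to one on $[0,\Lambda]$.

Each agent keeps excess costs $(E_\ell)_{\ell\in\mathcal L}$, initially zero. Put $\tilde E_0=\max(E_0,0)$, $\tilde E_\Lambda=\min(E_\Lambda,0)$, and $\tilde E_\ell=E_\ell$ otherwise. The agent chooses its price by solving

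$$\sum_{\ell}\omega_\ell(\lambda_k)\tilde E_\ell=0 .\tag{5}$$

The left side is continuous and piecewise linear. It is nonnegative at $0$ and nonpositive at $\Lambda$, so a solution exists. Table I gives the whole procedure.

**TABLE I. THE LEARNING PROCEDURE**

> For $i=1,\dots,I$:
>
> 1. Each agent $k$ chooses $\lambda^i_k$ by (5).
> 2. The agents run $T$ epochs at the prices $\lambda^i$. The referee builds the automaton $\mathsf R^i$.
> 3. Agent $k$ computes $\hat C^i_k$, the discounted cost from $s^0$ in the empirical chain $(\hat c_k,\hat P)$ of the last block of epoch $T-1$.
> 4. Agent $k$ adds $\omega_\ell(\lambda_k^i)(\hat C^i_k-D'_k)$ to $E_\ell$, for every $\ell$.
>
> **Output.** The agents give their prices to the referee. The referee draws $i$ uniformly, and for each agent $k$ it draws a *label* $\ell$ with probability $\omega_\ell(\lambda_k^i)$. Let $w_\ell=\frac1I\sum_i\omega_\ell(\lambda^i_k)$. If $w_\ell\ge w_0$, the opening message is $\ell$. Otherwise it is a fixed label $\ell^*$ of largest weight. The referee then runs $\mathsf R^i$.

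No agent learns another agent's utilities, costs or value table, and no agent stores a table indexed by joint actions.

## IV. CONVERGENCE ANALYSIS

### A. The Fast Layer

Let $r^\pi$, $c^\pi$ and $P^\pi$ be the mean payoffs, mean costs and transition matrix under $\pi$. Call a block at $x$ with policy $\pi$ *good* if, for all $k$, $s$ and $\phi:A_k\to A_k$,

$$\mathbb E_{\boldsymbol a\sim\pi_s}\big[Q^x_k(s,\phi(a_k),\boldsymbol a_{-k})-Q_k^x(s,\boldsymbol a)\big]\le\eta,\tag{6}$$

$$|\hat r_k(s)-r^\pi_k(s)|\le\eta,\qquad|\hat c_k(s)-c^\pi_k(s)|\le\eta,\qquad\|\hat P(\cdot|s)-P^\pi(\cdot|s)\|_1\le\eta .\tag{7}$$

**Lemma I.** *With probability at least $1-p$, all blocks are good.*

***Proof.*** Fix a block, a state and an agent. By (3), $\langle R^+,\Delta\rangle=0$. In the Frobenius norm,

$$\|(R+\Delta)^+\|^2\le\|R^++\Delta\|^2\le\|R^+\|^2+A^3/\vartheta^2 .$$

After $M$ visits, Cauchy–Schwarz gives $\sum_aR(a,\phi(a))\le A^2\sqrt M/\vartheta$ for every $\phi$.

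At one visit, put

$$Z(a,b)=\mathbb I\{a_k=a\}\big(Q^x_k(s,b,\boldsymbol a_{-k})-Q_k^x(s,\boldsymbol a)\big),$$

and let $q(b)$ be the mean of $Q_k^x(s,b,\boldsymbol a_{-k})$ given the past. The agents randomize independently. Hence the conditional means of $Z(a,b)$ and $\Delta(a,b)$ are $\tilde\xi(a)(q(b)-q(a))$ and $\xi(a)(q(b)-q(a))$. Summed over $a$ with $b=\phi(a)$, they differ by at most $2\vartheta$.

We have $|Z(a,b)-\Delta(a,b)|\le2A/\vartheta$. By the Azuma–Hoeffding inequality, the centered sum of $Z(a,b)-\Delta(a,b)$ over the $M$ visits exceeds $3A\sqrt{M\iota}/\vartheta$ with probability at most $e^{-\iota}$. Outside these $A^2$ events, the left side of (6) is at most

$$2\vartheta+\frac{A^2(1+3\sqrt\iota)}{\vartheta\sqrt M}\le\eta .$$

The errors in (7) are averages of martingale differences. Each of the first two bounds fails with probability at most $2e^{-2M\eta^2}\le2e^{-\iota}$. By a union bound over sign vectors, the third fails with probability at most $2^Se^{-M\eta^2/2}\le e^{-\iota}$.

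A block is therefore bad with probability at most $6KSA^2e^{-\iota}$. There are at most $IT(KS/\eta+1)$ blocks. ∎

For the rest of this section, assume that all blocks are good. By (7), $\|\hat{\mathcal B}x-\mathcal B^\pi x\|_\infty\le\eta$ for every table $x$. Both operators are $\rho$-contractions, so $\|\hat V-V^\pi\|_\infty\le\eta/(1-\rho)\le\delta$. In the same way, $\hat C_k^i$ is within $\varepsilon_0$ of the obedient cost under $\mathsf R^i$.

### B. The Value Layer

Fix the prices, and put $x^{t,N_t+1}=y^t$. The flagging rule gives

$$\mathcal B^{\pi^{t,n}}x^{t,n}\ge x^{t,n+1}-2\eta\ \text{ everywhere},\qquad\mathcal B^{\pi^{t,n}}x^{t,n}\le x^{t,n+1}+\eta\ \text{ at flagged entries}.\tag{8}$$

Note also that $2\eta+\rho\delta=\delta$.

**Lemma II.** *For every $t$, $V^{\pi^t}\ge y^t-\delta$. Moreover, some $\tau$ satisfies (4).*

***Proof.*** By (8), $\mathcal B^{\pi^t}(y^t-\delta)\ge y^t-2\eta-\rho\delta=y^t-\delta$. Iterating the monotone operator $\mathcal B^{\pi^t}$ gives the first claim.

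The tables $\theta^0\le\dots\le\theta^{T-1}$ have entries in $[0,1]$, and $\theta^{t-1}=\min(y^t,\theta^t)$. If $\theta^t>y^t+\delta$ at some entry, that entry rises by more than $\delta$ from $\theta^{t-1}$ to $\theta^t$. This can happen for fewer than $KS/\delta\le T-1$ values of $t$. ∎

Let $W_j(z,s)$ be agent $j$'s discounted $r_j$-payoff when all agents obey from memory $z$ and state $s$. The next lemma says that memory $(t,n,k)$ holds agent $k$ to its row of $x^{t,n}$, while every agent receives at least its own row.

**Lemma III.** *For $z=(t,n,k)$ and all $s$ and $j$,*

$$W_j(z,s)\ge x_j^{t,n}(s)-\delta,\qquad W_k(z,s)\le x_k^{t,n}(s)+\delta .$$

***Proof.*** We use induction on $n$. Recall that $x^{t,n}$ is nonincreasing in $n$.

Suppose that $(k,s)$ was not flagged before block $n$. Then obedient play follows $\pi^{t-1}$ forever, so $W_j(z,s)=V_j^{\pi^{t-1}}(s)$. This is within $\delta$ of $x_j^{t,0}(s)$. Both claims follow, because $x^{t,0}\ge x^{t,n}$ with equality at $(k,s)$.

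Otherwise, let $m<n$ be the last block in which $(k,s)$ was flagged. Then $W(z,s)$ is obtained by applying $\mathcal B^{\pi^{t,m}}$ to $W((t,m,k),\cdot)$. The induction hypothesis and (8) give

$$W_j(z,s)\ge x_j^{t,m+1}(s)-2\eta-\rho\delta,\qquad W_k(z,s)\le x_k^{t,m+1}(s)+\eta+\rho\delta .$$

Finally, $x^{t,m+1}\ge x^{t,n}$, with equality at $(k,s)$ by the choice of $m$. ∎

**Lemma IV.** *The automaton is $(1+\Lambda)\varepsilon_0$-perfect at its prices.*

***Proof.*** Fix a memory state $(t,n,k)$, a state $s$ and an agent $j$. The recommendation comes from a block that was run at a table $x$, where $x=x^{t,m}$ or $x=y^{t-1}$. In the first case, $x\ge y^t\ge\theta$. In the second, $t-1\ge\tau$, so $x\ge\theta-\delta$ by (4) and the definition of $\theta$.

If $j$ obeys, its continuation value in the next state $s'$ is at least $x_j(s')-\delta$. This is Lemma III in the first case and Lemma II in the second. If $j$ disobeys, Lemma III bounds its continuation value by

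$$\theta_j(s')+\delta\le x_j(s')+2\delta .$$

By (6), deviating for one stage and then obeying gains at most $\eta+3\rho\delta\le4\delta$.

Let $G$ be the supremum of $j$'s gain over all strategies, memory states and states. Separating the first stage from the rest gives $G\le4\delta+\rho G$, so $G\le\varepsilon_0$. Undoing the normalization of $r_j$ gives (2). ∎

### C. The Price Layer

Fix an agent $k$ and omit its index.

**Lemma V.** *After $I$ rounds, $\sum_\ell\tilde E_\ell^2\le I$.*

***Proof.*** The number $|\tilde E_\ell|$ is the distance from $E_\ell$ to one of the sets $(-\infty,0]$, $\{0\}$ or $[0,\infty)$. That set contains $E_\ell-\tilde E_\ell$. So after $e$ is added to $E_\ell$, the new $|\tilde E_\ell|$ is at most $|\tilde E_\ell+e|$. In round $i$, the sum of squares therefore grows by at most

$$2(\hat C^i-D')\sum_\ell\omega_\ell(\lambda^i)\tilde E_\ell+\sum_\ell\omega_\ell(\lambda^i)^2 .$$

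By (5), this is at most $1$. ∎

Lemma V assumes nothing about how $\hat C^i$ depends on the prices. This is why the number of rounds is independent of $K$.

Define the penalized payoff $F(\sigma|\cdot)=U(\sigma|\cdot)-\Lambda\,(C(\sigma|\cdot)-D')^+$. The next lemma needs only $D'\in[0,1]$, and not (A2).

**Lemma VI.** *For every opening message $\mu$ of positive probability and every $\sigma$, we have $F(\sigma|\mu)\le F(\mathrm{ob}|\mu)+\zeta$.*

***Proof.*** First condition on a label $\ell$ with $w_\ell\ge w_0$. Every index $i$ that can then occur has $|\lambda^i-\ell|\le\zeta/8$. Apply Lemma IV to each $\mathsf R^i$, replace $\lambda^i$ by $\ell$ on both sides, and average over $i$. This gives

$$F(\sigma|\ell)\le U(\sigma|\ell)-\ell\,(C(\sigma|\ell)-D')\le U(\mathrm{ob}|\ell)-\ell e+\tfrac38\zeta=F(\mathrm{ob}|\ell)+\psi(e)+\tfrac38\zeta,$$

where $e=C(\mathrm{ob}|\ell)-D'$ and $\psi(e)=(\Lambda-\ell)e^++\ell\,(-e)^+$.

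The function $\psi$ is positively homogeneous and $\Lambda$-Lipschitz, and $\psi(E_\ell)\le\Lambda|\tilde E_\ell|$. Also, $e$ is within $\varepsilon_0$ of $E_\ell/(Iw_\ell)$. By Lemma V,

$$\psi(e)\le\frac{\Lambda}{w_0\sqrt I}+\Lambda\varepsilon_0\le\frac\zeta4 .$$

The gain given the label $\ell$ is thus at most $5\zeta/8$. This settles every message other than $\ell^*$.

The message $\ell^*$ also collects the rare labels. Their total weight is at most $(L+1)w_0$, while $w_{\ell^*}\ge1/(L+1)\ge w_0$. Passing from the label $\ell^*$ to the message $\ell^*$ therefore changes $U$ and $C$ by at most $(L+1)^2w_0$ for any strategy. It changes each side of the inequality by at most $\zeta/8$. ∎

**Theorem I.** *Assume (A1) and (A2). The procedure of Table I uses*

$$\Theta\cdot K^2\ln(2K/p)\cdot\mathrm{poly}\big(S,A,\tfrac1{1-\rho},\tfrac1\gamma,\tfrac1\varepsilon\big)$$

*stages in expectation, and polynomially many arithmetic operations. With probability at least $1-p$:*

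*(a) the output is a conditional $\varepsilon$-equilibrium;*

*(b) each automaton $\mathsf R^i$ is $\varepsilon$-perfect at the prices $\lambda^i$;*

*(c) each $\mathsf R^i$ follows a single stationary policy until an agent disobeys.*

***Proof.*** There are at most $IT(KS/\eta+1)$ blocks, each of expected length at most $SM\Theta$. The only computations beyond bookkeeping are linear systems and (5). Part (c) holds by construction, and (b) follows from Lemmas I and IV.

For (a), fix an agent and a message $\mu$. Suppose that $e=C(\mathrm{ob}|\mu)-D'>0$. The strategy in (A2) costs at most $D'-\gamma/2$. Let $\sigma$ use that strategy with probability $e/(e+\gamma/2)$ and obey otherwise. Then

$$C(\sigma|\mu)\le D',\qquad U(\sigma|\mu)\ge U(\mathrm{ob}|\mu)-2e/\gamma .$$

Lemma VI gives $(\Lambda-2/\gamma)e\le\zeta$, that is, $e\le\zeta$. Hence $C(\mathrm{ob}|\mu)\le D$ in every case.

Now let $\sigma$ be any strategy with $C(\sigma|\mu)\le D$. By Lemma VI,

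$$U(\sigma|\mu)\le F(\sigma|\mu)+\Lambda\zeta\le U(\mathrm{ob}|\mu)+(1+\Lambda)\zeta=U(\mathrm{ob}|\mu)+\varepsilon .\qquad∎$$

## V. LOWER BOUNDS

The notation introduced in this section is local to it.

### A. Blind Referees

A *query* returns all mean payoffs and the transition probabilities at a chosen pair $(s,\boldsymbol a)$. A stage of play can be simulated with one query.

We construct games in which actions are forecasts of continuation values. If the values have passed position $i$ of a hidden list after every history, we show that they have passed position $i+1$ after every history. Equilibrium play must then reveal the end of an exponentially long list.

There are two difficulties. The referee can average over continuations, and it can privately inform agents about the continuation it has chosen. We handle the first with a tree encoding, of the kind used in swap-regret lower bounds [23], [24]. We handle the second by making the values move slowly. They are then almost a bounded martingale, so in most stages there is little to reveal, as in repeated games with incomplete information [25].

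Quadratic imitation and the slowed map $(1-\alpha)y+\alpha f(y)$ appear in the work on fixed sets [15]. The hardness results there bound the size of the support, and the averaged problem has an FPTAS. We bound neither support nor memory, and rely on the incentives after every history.

#### 1) The Hidden List

Let $N=2^d$ and $B=32d^3$. Split $\mathbb R^{dB}$ into $d$ segments of length $B$. Take the complete binary tree of depth $d$, with leaves $1,\dots,N$ from left to right.

For each non-root node $\nu$, let $e_\nu\in\mathbb R^{dB}$ have independent uniform signs in the segment numbered by the depth of $\nu$, and zeros elsewhere. These vectors are drawn independently. Let $\mathrm{first}(\nu)$ be the leftmost leaf of the subtree at $\nu$. Let $v_i\in\{\pm1\}^{dB}$ be the sum of the $e_\nu$ along the path to leaf $i$.

A point $y\in[-1,1]^{dB}$ *lights* $\nu$ if $\langle e_\nu,y\rangle\ge B/(2d)$. Let $\mathrm{ind}(y)$ be the largest $\mathrm{first}(\nu)$ over the lit nodes, or $1$ if no node is lit. Put

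$$f(y)=v_{\min(\mathrm{ind}(y)+1,\,N)} .$$

For $i\ge2$, partition $\{i,\dots,N\}$ into maximal complete subtrees. Their roots have distinct positive depths. Let $w_i$ be $1/B$ times the sum of the $e_\nu$ over these roots. There are at most $d$ roots, and each has $\mathrm{first}(\nu)\ge i$. Therefore

$$\|w_i\|_1\le d,\qquad\text{and}\qquad\langle w_i,y\rangle\ge\tfrac12\ \Longrightarrow\ \mathrm{ind}(y)\ge i .\tag{9}$$

**Lemma VII.** *(a) With probability at least $1-N^2e^{-d^2}$,*

$$\langle w_i,v_j\rangle\ge\tfrac34\quad\text{for all }2\le i\le j\le N.\tag{10}$$

*(b) An algorithm that evaluates $f$ at most $N-2$ times outputs a point of index $N$ with probability at most $2N^2e^{-4d}$.*

***Proof.*** (a) Exactly one of the subtrees contains $j$, and its root contributes $1$. Every other root is paired with a different node of the same depth. These pairs contribute $1/B$ times a sum of at most $dB$ independent signs. By Hoeffding's inequality, their contribution is below $-1/4$ with probability at most $e^{-B/(32d)}=e^{-d^2}$.

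(b) Let $y_1,y_2,\dots$ be the evaluated points, followed by the output. Consider a modified run in which the $r$-th evaluation ignores all nodes with $\mathrm{first}(\nu)>r$. Its answer is determined by $y_r$ and $v_1,\dots,v_{r+1}$. Thus $y_r$ depends only on the algorithm's coins and on $v_1,\dots,v_r$.

It follows that $y_r$ is independent of each $e_\nu$ with $\mathrm{first}(\nu)>r$. It lights such a node with probability at most $e^{-B/(8d^2)}=e^{-4d}$. There are fewer than $N$ points and fewer than $2N$ nodes. If none of these events occurs, the modified run equals the true run, and the output has index at most $N-1$. ∎

#### 2) The Game

Put

$$\alpha=(800d^2)^{-2},\qquad\kappa=\frac{\alpha}{448d},\qquad K=2dB=64d^4,\qquad\rho=\tfrac12 .$$

There are two teams, each with one agent for every coordinate of $\mathbb R^{dB}$. Actions are the multiples of $\kappa$ in $[-1,1]$. The states are $0$ and $1$, and play starts in state $1$.

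In state $0$, all payoffs are zero, and the next state is $1$ with probability $\kappa$. In state $1$, let agent $k$ have coordinate $c$, and let $y$ be the action vector of the *other* team. Then

$$u_k=(1-\alpha)y_c+\alpha f_c(y)-\frac{\kappa}{4K}a_k^2,\qquad\mathcal P(1|1,\boldsymbol a)=\kappa\Big(2+\frac1K\sum_ja_j\Big)\in[\kappa,3\kappa].$$

The payoffs lie in $[-2,2]$. We rescale them at the end.

Fix a blind referee that is $\kappa^3/(8K)$-perfect on path. Consider the recommendations it produces when fed the state sequence $1,1,1,\dots$. Every finite sequence that it can produce gives a history of positive probability in the game. The law of the next recommendation given that history is the same in the game as in this experiment.

Let $\mathbb E_t$ denote expectation given the recommendations before stage $t$. Let $Y_t$ be the recommendation to the first team for even $t$, and to the second team for odd $t$. Put

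$$X_t=\mathbb E_t\big[(1-\alpha)Y_t+\alpha f(Y_t)\big]\in[-1,1]^{dB}.$$

**Lemma VIII.** *Almost surely, for all $t$ and $c$,*

$$\mathbb E_t\Big|Y_{t,c}-\mathbb E_t[X_{t+1,c}\mid Y_{t,c}]\Big|\le28\kappa=\frac{\alpha}{16d}.$$

***Proof.*** Let $k$ be the agent that receives $Y_{t,c}$. Let $W^1$ and $W^0$ be its obedient continuation values, given the recommendations through stage $t$ and next state $1$ or $0$. Because the referee is blind, they do not depend on the action that $k$ plays in stage $t$.

All continuation values lie in $[-2,2]$. Let $\bar w$ be their largest absolute value in state $0$. Then $\bar w\le\frac12(2\kappa+\bar w)$, so $|W^0|\le\bar w\le2\kappa$. In stage $t+1$ the other team plays $Y_{t+1}$, and hence

$$|2W^1-X_{t+1,c}|\le\kappa/4+3\kappa\cdot2+2\kappa .$$

Thus $Z=2(W^1-W^0)$ is within $13\kappa$ of $X_{t+1,c}$.

Suppose that $k$ plays $b$ and obeys afterwards. The part of its payoff that depends on $b$ is

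$$-\frac{\kappa}{8K}b^2+\frac{\kappa}{2K}b\,(W^1-W^0)=-\frac\kappa{8K}\big((b-Z)^2-Z^2\big).$$

Put $\bar Z=\mathbb E_t[Z\mid Y_{t,c}]$, and let $b$ be the action nearest to $\mathbb E_t[X_{t+1,c}\mid Y_{t,c}]$. Then $|b-\bar Z|\le14\kappa$. This deviation gains

$$\frac{\kappa}{8K}\,\mathbb E_t\big[(Y_{t,c}-\bar Z)^2-(b-\bar Z)^2\big],$$

which is at most $\kappa^3/(8K)$ by assumption. Hence $\mathbb E_t(Y_{t,c}-\bar Z)^2\le197\kappa^2$, and $\mathbb E_t|Y_{t,c}-\bar Z|\le15\kappa$. Adding $13\kappa$ completes the proof. ∎

Let $J$ be an independent random time with $\mathbb P(J=j)=\alpha(1-\alpha)^j$ for $j\ge0$.

**Lemma IX.** *Almost surely, for all $t$ and $c$,*

$$\big|X_{t,c}-\mathbb E_tf_c(Y_{t+J})\big|\le\frac1{16d},\qquad\mathbb E_t\big|Y_{t+J,c}-X_{t+J,c}\big|\le3\sqrt\alpha .\tag{11}$$

***Proof.*** We omit the index $c$. By Lemma VIII, $|\mathbb E_tY_t-\mathbb E_tX_{t+1}|\le\alpha/(16d)$. Therefore

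$$\big|X_t-(1-\alpha)\mathbb E_tX_{t+1}-\alpha\,\mathbb E_tf(Y_t)\big|\le\frac{\alpha}{16d}.$$

Iterating this gives the first bound.

The same inequality gives $|\mathbb E_tX_{t+1}-X_t|\le3\alpha$. Since $|X_t|\le1$,

$$\mathbb E_t(X_{t+1}-X_t)^2\le\mathbb E_tX_{t+1}^2-X_t^2+6\alpha .$$

Put $m_j=\mathbb E_tX_{t+j}^2\in[0,1]$. Summation by parts gives

$$\sum_{j\ge0}\alpha(1-\alpha)^j(m_{j+1}-m_j)=-\alpha m_0+\alpha\sum_{j\ge0}\alpha(1-\alpha)^jm_{j+1}\le\alpha .$$

Consequently $\mathbb E_t(X_{t+J+1}-X_{t+J})^2\le7\alpha$.

For every stage $n$, Lemma VIII and Jensen's inequality give

$$\mathbb E_n|Y_n-X_n|\le\frac{\alpha}{16d}+\mathbb E_n|X_{n+1}-X_n| .$$

Averaging over $n=t+J$ gives the bound $\alpha/(16d)+\sqrt{7\alpha}\le3\sqrt\alpha$. ∎

**Lemma X.** *If (10) holds, then $\mathrm{ind}(Y_J)=N$ with probability at least $1-\beta$, where $\beta=1/(32d)$.*

***Proof.*** We show by induction on $i$ that, almost surely and for all $t$,

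$$\mathbb P_t\big(\mathrm{ind}(Y_{t+J})\ge i\big)\ge1-\beta .$$

The case $i=1$ is trivial. Suppose that the claim holds for $i-1$, where $2\le i\le N$. Then $f(Y_{t+J})\in\{v_i,\dots,v_N\}$ with conditional probability at least $1-\beta$. By (9), (10) and the first bound in (11),

$$\langle w_i,X_t\rangle\ge\tfrac34(1-\beta)-d\beta-\tfrac1{16}\ge\tfrac58 .$$

This holds almost surely at every stage, so it holds at stage $t+J$. Markov's inequality and the second bound in (11) give

$$\mathbb P_t\big(\langle w_i,Y_{t+J}\rangle<\tfrac12\big)\le8\cdot d\cdot3\sqrt\alpha=\frac{3}{100d}\le\beta .$$

By (9), the claim holds for $i$. ∎

The induction returns the same error $\beta$ at every step. This is why inverse-polynomial accuracy suffices for a list of exponential length.

**Theorem II.** *For $K=64d^4$, there is a distribution over unconstrained $K$-agent games with two states, $\rho=1/2$, $O(K^{5/4})$ actions per agent and all transition probabilities $\Omega(K^{-5/4})$, with the following property. Any randomized algorithm making fewer than $2^{d-1}$ queries outputs a blind referee that is $K^{-5}$-perfect on path with probability $o(1)$ as $d\to\infty$.*

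***Proof.*** Replace $u_k$ by $(u_k+2)/4\in[0,1]$. The accuracy assumed above becomes $\kappa^3/(32K)$. This is of order $K^{-19/4}$, and so exceeds $K^{-5}$ for large $d$.

Each query needs at most two evaluations of $f$. Given the output referee, one can sample $Y_J$ without further queries. Let $P$ be the algorithm's success probability. Lemmas VII and X give

$$\big(P-N^2e^{-d^2}\big)(1-\beta)\le2N^2e^{-4d}.$$

Hence $P\to0$. ∎

These games satisfy (A1) with $\Theta=O(K^{5/4})$. With zero costs and unit budgets they also satisfy (A2). The procedure of Section III at zero prices therefore learns a $K^{-5}$-perfect referee for the same games in polynomially many stages. The gap comes entirely from observing actions.

### B. Unconditional Constraints

We reduce from Pure-Circuit, which is PPAD-complete [26]. An instance has nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ to the nodes, subject to two rules.

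- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if either input is $1$.

- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**Theorem III.** *Fix any $\rho\in[0,1)$. Consider one-state games with two actions and one constraint per agent, in which each agent's utility and cost depend on at most three actions and (A2) holds with $\gamma=1/144$. It is PPAD-hard to compute, within $10^{-3}$ in each coordinate, the utility vector of some unconditional $10^{-6}$-equilibrium. Arbitrary referees are allowed.*

***Proof.*** Attach an affine form $G_w$ to each node $w$. For the output of a NOR gate with inputs $v,v'$, take $2-4x_v-4x_{v'}$. For the two outputs of a PURIFY gate with input $v$, take $4x_v-1$ and $4x_v-2$.

Suppose that a vector $\hat x$ with entries in $[0,1]$ satisfies

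$$\big|\hat x_w-\min(1,G_w(\hat x)^+)\big|\le\tfrac18\quad\text{for all }w.\tag{12}$$

Read $[0,\frac18]$ as $0$, read $[\frac78,1]$ as $1$, and read all other values as $\bot$. Substitution verifies the rules for inputs in $\{0,1\}$. For any input to PURIFY, the first output is $1$ if $\hat x_v\ge\frac12$, and the second is $0$ if $\hat x_v\le\frac12$. Thus (12) yields a solution.

For each node $w$, create agents $w$ and $w^\circ$ with actions in $\{0,1\}$, and put

$$g_{w^\circ}(\boldsymbol a)=1-\frac{G_w(\boldsymbol a)}7,\qquad g_w(\boldsymbol a)=7(1-a_{w^\circ})+\frac1{16}.$$

Each $g_k$ is affine, does not involve $a_k$, and takes values in $[\frac1{16},8]$. Let

$$u_k=a_k,\qquad c_k=\frac{a_k+8-g_k(\boldsymbol a)}9,\qquad D_k=\frac89 .$$

Always playing $0$ verifies (A2). An equilibrium exists, namely independent play at a Brouwer fixed point of $x_k=\min(1,g_k(x))$.

Take any unconditional $\varepsilon$-equilibrium with $\varepsilon=10^{-6}$, and let $x$ be its utility vector. By linearity, $C_k(\mathrm{ob})=D_k-s_k$, where $s_k=(g_k(x)-x_k)/9$. Hence $x_k\le g_k(x)+9\varepsilon$.

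If $s_k>0$, let agent $k$ play $1$ forever with probability $s_k$, and obey otherwise. Whatever punishment follows, this strategy is feasible and gains $s_k(1-x_k)$. So $(g_k(x)-x_k)(1-x_k)\le9\varepsilon$. In all cases,

$$|x_k-\min(1,g_k(x))|\le3\sqrt\varepsilon .$$

Applying this to $w^\circ$ and then to $w$ gives

$$|x_w-\min(1,G_w(x)^+)|\le24\sqrt\varepsilon+\tfrac1{16}.$$

Replacing $x$ by a $10^{-3}$-approximation, clipped to $[0,1]$, adds at most $9\cdot10^{-3}$. The total is below $\frac18$, so (12) holds. ∎

## VI. CONCLUSIONS

Under (A1) and (A2), uncoupled no-regret learners can reach a feasible, self-enforcing plan for a constrained general-sum stochastic game in polynomial time. The plan is a lottery over stationary policies. It needs a referee that reacts to disobedience, and constraints that are conditioned on a private price. Without the first, sequential rationality at inverse-polynomial accuracy takes $2^{\Omega(K^{1/4})}$ queries, however much the referee remembers. Without the second, the problem is PPAD-hard, however patient the agents are.

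Two intermediate cases remain open. One is a referee that audits actions only occasionally or through noise. The other is a growing number of constraints per agent, for which the one-dimensional price rule (5) no longer applies.

## REFERENCES

[1] V. Hakami and M. Dehghan, "Learning stationary correlated equilibria in constrained general-sum stochastic games," arXiv preprint, 2014.

[2] S. Hart and A. Mas-Colell, "A simple adaptive procedure leading to correlated equilibrium," *Econometrica*, 2000.

[3] A. Greenwald and K. Hall, "Correlated Q-learning," *ICML*, 2003.

[4] E. Altman and A. Shwartz, "Constrained Markov games: Nash equilibria," *Advances in Dynamic Games and Applications*, 2000.

[5] C. Daskalakis, N. Golowich, and K. Zhang, "The complexity of Markov equilibrium in stochastic games," arXiv:2204.03991.

[6] Y. Jin, V. Muthukumar, and A. Sidford, "The complexity of infinite-horizon general-sum stochastic games," arXiv:2204.04186.

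[7] G. Farina, A. Kontogiannis, I. Panageas, and V. Pollatos, "The complexity of computing coarse correlated equilibria in Markov games with a single controller," arXiv:2607.10897.

[8] C. Jin, Q. Liu, Y. Wang, and T. Yu, "V-learning: A simple, efficient, decentralized algorithm for multiagent reinforcement learning," *Math. Oper. Res.*, 2024.

[9] D. Abreu, D. Pearce, and E. Stacchetti, "Toward a theory of discounted repeated games with imperfect monitoring," *Econometrica*, 1990.

[10] C. Murray and G. Gordon, "Finding correlated equilibria in general sum stochastic games," technical report, Carnegie Mellon University, 2007.

[11] J. Gan and R. Majumdar, "Value-set iteration: Computing optimal correlated equilibria in infinite-horizon multi-player stochastic games," arXiv:2506.07186.

[12] M. Bernasconi, M. Castiglioni, A. Celli, and G. Farina, "The complexity of correlated equilibria in generalized games," arXiv:2506.01899.

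[13] Z. Chen, S. Ma, and Y. Zhou, "Finding correlated equilibrium of constrained Markov game: A primal-dual approach," *NeurIPS*, 2022.

[14] D. J. Foster, N. Golowich, and S. M. Kakade, "Hardness of independent learning and sparse equilibrium computation in Markov games," arXiv:2303.12287.

[15] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, and B. H. Zhang, "Fixed sets and the hardness of computing correlated equilibria," arXiv:2610.28141.

[16] S. Hart and A. Mas-Colell, "A reinforcement procedure leading to correlated equilibrium," in *Economics Essays*, Springer, 2001.

[17] M. Zinkevich, A. Greenwald, and M. Littman, "Cyclic equilibria in Markov games," *NIPS*, 2005.

[18] E. Solan and N. Vieille, "Correlated equilibrium in stochastic games," *Games Econ. Behav.*, 2002.

[19] D. Abreu, "On the theory of infinitely repeated games with discounting," *Econometrica*, 1988.

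[20] S. M. Kakade and D. P. Foster, "Deterministic calibration and Nash equilibrium," *J. Comput. Syst. Sci.*, 2008.

[21] D. P. Foster and R. Vohra, "Calibrated learning and correlated equilibrium," *Games Econ. Behav.*, 1997.

[22] S. Mannor, J. Tsitsiklis, and J. Y. Yu, "Online learning with sample path constraints," *J. Mach. Learn. Res.*, 2009.

[23] Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich, "From external to swap regret 2.0: An efficient reduction for large action spaces," *STOC*, 2024.

[24] B. Peng and A. Rubinstein, "Fast swap regret minimization and applications to approximate correlated equilibria," *STOC*, 2024.

[25] R. Aumann and M. Maschler, *Repeated Games with Incomplete Information*, MIT Press, 1995.

[26] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos, "Pure-Circuit: Strong inapproximability for PPAD," *FOCS*, 2022.
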